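\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rt}{\mathfrak{R}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Monotonicity of Shapley values on products of lattices\\ and directed acyclic multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical Shapley value never charges a player in a monotone game. Forr\'e and Jansma extended this value to directed acyclic multigraphs (DAMGs) by dividing each synergy among the roots in proportion to path counts. We ask when their value is still monotone, and how negative it can become in a system built from $n$ copies of one hierarchy.

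We answer this for every finite lattice $L$. The largest charge in a monotone $[0,1]$-valued game on $L^n$ is zero for all $n$, converges to a positive limit, or grows exponentially. It is bounded exactly when $L$ is the lattice of feasible sets of an \emph{antimatroid}, and a linear test on $L$ alone separates the first two cases. On the lattice of ideals of a poset, monotonicity holds in all powers exactly when the poset has no induced $\mathsf N$ whose two lower elements are minimal. The value is then the conjunctive permission value, with all payoffs handed down to the roots.

For graded DAMGs, whether or not they are lattices, we obtain the same three regimes and the exact exponential rate.
\end{abstract}

\section{Introduction}

An attribution rule is \emph{monotone} if nobody receives a negative payoff when the value function increases along the hierarchy. This property lets us read Shapley values \cite{Sha53} as shares of a profit or of an amount of information. Forr\'e and Jansma \cite{FJ25} showed that three axioms single out the following value on every directed acyclic multigraph (DAMG) $G=(V,E)$:
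\begin{align}
 \Sh^G_r(v)=\sum_{y\in V}s(r|y)\cdot v'(y),\qquad s(r|y):=\frac{\pi(r,y)}{\pi(y)}.\label{eq:sh}
\end{align}
Here $v'$ is the M\"obius transform of $v$, the number $\pi(r,y)$ counts the directed paths from the root $r$ to $y$, and $\pi(y)=\sum_r\pi(r,y)$. A lattice is read as its Hasse diagram without the bottom element $\bot$. The value is linear, efficient and symmetric, and it gives nothing to null roots. Its monotonicity is not discussed in \cite{FJ25}.

We measure the failure of monotonicity by the \emph{defect}
\begin{align}
 \nu(G):=\max\bigl\{-\Sh^G_r(v)\;\big|\; r\text{ a root},\ v\text{ monotone},\ 0\le v\le1\bigr\}.\label{eq:defect}
\end{align}
Large systems are commonly products. If each of $n$ components has a lattice $L$ of states, the game lives on $L^n$ \cite{GL07}, and Shapley's own setting is the case $|L|=2$. Our question is how $\nu(L^n)$ depends on $L$ and $n$.

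\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,yscale=0.9]
 \node (x1) at (0,0) {$1$}; \node (x2) at (0,1) {$2$}; \node (x3) at (0,2) {$3$};
 \path[->] (x1) edge (x2) (x2) edge (x3);
 \node (r) at (3,0) {$r$}; \node (b) at (5,0) {$b$};
 \node (rb) at (4,1) {$rb$}; \node (bp) at (6,1) {$bp$};
 \node (rbq) at (3,2) {$rbq$}; \node (rbp) at (5,2) {$rbp$};
 \node (t) at (4,3) {$rbpq$};
 \path[->] (r) edge (rb) (b) edge (rb) (b) edge (bp) (rb) edge (rbq)
   (rb) edge (rbp) (bp) edge (rbp) (rbq) edge (t) (rbp) edge (t);
 \node (a1) at (8.5,0) {$a$}; \node (a2) at (9.5,0) {$b$}; \node (a3) at (10.5,0) {$c$};
 \node (u) at (9.5,1.3) {$\top$};
 \path[->] (a1) edge (u) (a2) edge (u) (a3) edge (u);
\end{tikzpicture}
\caption{Three lattices, drawn without $\bot$. \textbf{Left:} a chain, all of whose powers have defect zero. \textbf{Middle:} the ideals of the poset $\mathsf N$, for which the defect of the powers starts at zero and converges to a positive limit. \textbf{Right:} the diamond $M_3$, for which it grows exponentially.}
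\label{fig:three}
\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:three}}
On a power of the chain, the $i$-th root receives the share $y_i/\sum_jy_j$ of the synergy at $y$. This is the multichoice value of Derks and Peters \cite{DP93}, summed over activity levels, and it is monotone.

The middle lattice describes two players $r,b$ and two tasks. Task $p$ needs $b$, and task $q$ needs both players. The value is monotone on this lattice (Example~\ref{ex:N}). Now add $n$ ordinary players, who are subject to no constraints. Let $v=1$ if all of them are present and at least one task is done, and $v=0$ otherwise. Player $r$ can only help, but
\begin{align}
 \Sh_r(v)=\frac{3}{n+3}\cdot\frac12-\frac{4}{n+4}\cdot\frac25=\frac{12-n}{10(n+3)(n+4)}.\label{eq:thirteen}
\end{align}
Once the thirteenth player arrives, $r$ has to pay.

On the diamond, the game with $v(a)=0$ and $v(b)=v(c)=v(\top)=1$ gives $\Sh_a(v)=-1/3$. On $M_3^n$ the charge reaches $(5/4)^{n+o(n)}$, although the total to be distributed is at most $1$.

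Our main result is that no other behaviour occurs. Call a lattice \emph{join-distributive} if it is the lattice of feasible sets of an antimatroid (Definition~\ref{def:antimatroid}). Every distributive lattice is of this kind. Write $h(y)$ for the height of $y$ and put
\begin{align}
 D_r(v):=\sum_{y\in V}h(y)\cdot s(r|y)\cdot v'(y).\label{eq:D}
\end{align}
On a Boolean algebra, $D_r(v)$ is the marginal contribution of $r$ to the grand coalition.

\begin{theorem}[Main theorem: three regimes]\label{thm:main}
Let $L$ be a finite lattice with at least two elements.
\begin{enumerate}
 \item \emph{Monotone regime}: If $L$ is join-distributive and $D_r(v)\ge0$ for all roots $r$ and all monotone games $v$ on $L$, then $\nu(L^n)=0$ for all $n$.
 \item \emph{Bounded regime}: For every other join-distributive $L$, the sequence $\nu(L^n)$ converges to a finite positive limit.
 \item \emph{Exponential regime}: If $L$ is not join-distributive, there are $c_1,c_2>1$ with $c_1^n\le\nu(L^n)\le c_2^n$ for all large $n$. The lower bound holds even if the games in \eqref{eq:defect} are required to be supermodular.
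\end{enumerate}
\end{theorem}

For distributive lattices the test has a purely combinatorial form. Let $J(P)$ be the lattice of ideals of a poset $P$, and let $\dn p$ be the ideal generated by $p$. A \emph{rooted $\mathsf N$} in $P$ consists of four elements $r,b,p,q$ whose only relations are $r<q$, $b<q$ and $b<p$, where $r$ and $b$ are minimal in $P$.

\begin{theorem}[Distributive lattices]\label{thm:dist}
For a non-empty finite poset $P$ and $L=J(P)$, the following are equivalent:
\begin{enumerate}
 \item \emph{Powers}: $\nu(L^n)=0$ for all $n$.
 \item \emph{Additional players}: The product of $L$ with any finite Boolean algebra has defect zero.
 \item \emph{Forbidden pattern}: $P$ contains no rooted $\mathsf N$.
 \item \emph{Reduction to the classical value}: For every game $v$ and every root $r$,
 \begin{align}
  \boxed{\Sh^L_r(v)=\sum_{p\in P}s(r|\dn p)\cdot\phi_p(v^\circ),}\label{eq:permission}
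 \end{align}
 where $\phi$ is the classical Shapley value with player set $P$, and $v^\circ(S)$ is the value of $v$ at the largest ideal contained in $S\subseteq P$.
\end{enumerate}
\end{theorem}

\paragraph{Conceptual framing}
Owen's formula \cite{Owe72} averages marginal contributions over a random coalition that contains each set $y$ with probability $t^{|y|}$. Path counting imposes the same recipe on graded products. Seen from one root, every other factor acts as a random element that lies above $y$ with ``probability'' $t^{h(y)}$. Among lattices, only the antimatroids make this a true distribution for all $t$. Otherwise it is a signed measure, and its total variation multiplies across the factors.

\paragraph{Contributions}
First, we determine the three regimes and the exact growth rate for all graded DAMGs (Theorem~\ref{thm:graded}). Second, we show that every ungraded lattice is in the exponential regime (Proposition~\ref{prp:ungraded}). This needs a separate argument, because the product formula behind the graded case is not available. Third, we identify the bounded cases with the antimatroids and classify the distributive lattices in the monotone regime.

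\paragraph{Related work}
On Boolean algebras, Weber \cite{Web88} showed that monotonicity, linearity, efficiency and the dummy axiom characterize the random order values. Their position among the rules that share out synergies was studied in \cite{DHP00,BT05}. Our basic test game, the maximum of two unanimity games, is familiar from that literature. Values that average increments along maximal chains \cite{FK92,FGJO16,Ros18} are monotone by construction, but in general they differ from \eqref{eq:sh}. The closest work we know of is that of Kroupa, Vannucci and Votroubek \cite{KVV22}. They study monotonicity of sharing rules on the ideals of a Boolean algebra and observe that the priority value fails it. Their rules pay the maximal elements of an ideal, whereas \eqref{eq:sh} pays the minimal ones.

The vector $\phi(v^\circ)$ in \eqref{eq:permission} is the conjunctive permission value \cite{BG96}, which was extended to antimatroids in \cite{ABBJ03}. The lattice theory of antimatroids is classical \cite{Ede80}. Our way of recognizing them adapts the passage from an infinitely divisible random set to its L\'evy measure \cite{Mat75}; see \cite{BD23} for divisibility on finite lattices. The proof of Theorem~\ref{thm:dist} needs a strict inequality for linear extensions. Its weak form is a case of Chan and Pak's generalization \cite[Theorem 3.4]{CP22} of Fishburn's inequality \cite{Fis84}. We prove the strict form that we need directly.

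\paragraph{Outline of the paper}
Section~\ref{sec:products} introduces products of DAMGs. Section~\ref{sec:graded} treats the graded case. Sections~\ref{sec:lattices} and~\ref{sec:dist} prove Theorems~\ref{thm:main} and~\ref{thm:dist}, and Section~\ref{sec:examples} gives examples. Two technical lemmas are proved in the appendix.

\section{Products of directed acyclic multigraphs}\label{sec:products}

Products are easiest to describe with the bottom element in place, so we restore it.

\begin{notation}
Let $G=(V,E)$ be a finite DAMG. We allow the empty DAMG only as a trivial factor of a product.
\begin{enumerate}
 \item The graph $\hat G$ on $\hat V:=V\cup\{\bot\}$ arises by adding one edge from $\bot$ to each root. We write $x\le y$ if $\hat G$ has a directed path from $x$ to $y$. Thus $\pi(y)$ counts the paths from $\bot$ to $y$, and $s(r|y)$ is the fraction of them whose first step leads to $r$. We have $\pi(\bot)=1$ and $s(r|\bot)=0$.
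 \item The \emph{height} $h(y)$ is the largest length of a path from $\bot$ to $y$. We call $G$ \emph{graded} if, for every $y$, all these paths have the same length.
 \item A \emph{game} is a map $v:\hat V\to\R$. It is \emph{monotone} if $x\le y$ implies $v(x)\le v(y)$. On a lattice it is \emph{supermodular} if $v(x\vee y)+v(x\wedge y)\ge v(x)+v(y)$ for all $x,y$.
 \item The \emph{unanimity game} $\zeta_y$ is the indicator of $\{x\mid x\ge y\}$. With $\mu$ the M\"obius function of $(\hat V,\le)$, we have $v'(y)=\sum_x\mu(x,y)v(x)$ and $v=\sum_yv'(y)\zeta_y$. So $\Sh_r$ is the linear map with $\Sh_r(\zeta_y)=s(r|y)$.
 \item $B$ is the two-element lattice $\{0,1\}$, so that $B^n$ is the Boolean algebra of subsets of $[n]$.
\end{enumerate}
Constant games have Shapley value zero. Subtracting $v(\bot)$ therefore takes us back to the setting of \cite{FJ25} and does not affect the defect.
\end{notation}

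\begin{definition}[Product and norm]
The \emph{product} $G\times H$ is the DAMG for which $\widehat{G\times H}$ is the Cartesian product of $\hat G$ and $\hat H$. An edge of it moves one coordinate along an edge and fixes the other. Its roots are identified with those of $G$ and of $H$. For lattices this is the usual direct product.

The \emph{norm} $\kappa(G)$ is the maximum of $|\Sh^G_r(v)|$ over all roots $r$ and all games with $|v|\le1$.
\end{definition}

Clearly $0\le\nu(G)\le\kappa(G)$. The M\"obius function is multiplicative over products and $0\le s\le 1$, so
\begin{align}
 \kappa(G^n)\le\Bigl(\sum_{x,y\in\hat V}|\mu(x,y)|\Bigr)^n.\label{eq:trivial}
\end{align}

\begin{lemma}[Restriction]\label{lem:restrict}
Let $z\in\hat V$ be such that the meet $x\wedge z$ exists for all $x\in\hat V$. Let $G_z$ be the sub-DAMG on the nodes $x\le z$. Then $\nu(G_z\times H)\le\nu(G\times H)$ for every $H$. In particular:
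\begin{enumerate}
 \item $\nu(G^n)$ is non-decreasing in $n$;
 \item $\nu(G^k\times B^n)\le\nu(G^{k+n})$;
 \item $\nu(L_z^n)\le\nu(L^n)$ for every lattice $L$ and every $z\ne\bot$.
\end{enumerate}
The same statements hold for $\kappa$.
\end{lemma}
\begin{proof}
Extend a game $v$ on $G_z\times H$ by $\tilde v(x_1,x_2):=v(x_1\wedge z,x_2)$. This preserves the range and monotonicity. It sends each $\zeta_y$ to the unanimity game of the same node $y$ in $G\times H$. Since $s(r|y)$ depends only on the part of the graph below $y$, the Shapley values are preserved. For the first two consequences, take $z=\bot$ and $z$ a root, respectively.
\end{proof}

The next lemma shows that the norm controls the defect up to a polynomial factor.

\begin{lemma}[From bounded to monotone games]\label{lem:monotonize}
Let $N:=n^2|\hat V|^2$. There are a root $r$ and a monotone $[0,1]$-valued game $v$ on $G^n$ with
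\begin{align}
 \Sh_r(v)\le1-\frac{\kappa(G^n)}{6N}.
\end{align}
If $G$ is a lattice, then $v$ can be chosen supermodular.
\end{lemma}
\begin{proof}
Choose $r$ and $g$ with $|g|\le1$ and $\Sh_r(g)=-\kappa(G^n)$. Let $\eta$ be the sum of the $\zeta_y$ over all $y$ with at most two coordinates different from $\bot$. There are at most $N$ terms, so $0\le\eta\le N$ and $\Sh_r(\eta)\le N$. If $x<\tilde x$, then $\eta(\tilde x)\ge\eta(x)+1$. Hence $v:=(4\eta+g+1)/(6N)$ is monotone, has values in $[0,1]$ and satisfies the bound.

Now let $G$ be a lattice and let $x,\tilde x$ be incomparable. Pick $i,j$ with $x_i\not\le\tilde x_i$ and $\tilde x_j\not\le x_j$. Let $y$ be the least element with $y_i\ge x_i$ and $y_j\ge\tilde x_j$. Then $\zeta_y$ occurs in $\eta$ and satisfies the supermodular inequality at $x,\tilde x$ with slack $1$. All other unanimity games have slack at least $0$, and $g$ has slack at least $-4$. So $v$ is supermodular.
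\end{proof}

\section{Shapley values on powers of graded directed acyclic multigraphs}\label{sec:graded}

A path in a product is a shuffle of paths in the factors. Let $G$ and $H$ be graded, let $r$ be a root of $G$, and let $y\ne\bot$. A uniformly random shuffle of paths to $y$ and to $z$ starts in the first factor with probability $h(y)/(h(y)+h(z))$. Therefore
\begin{align}
 s\bigl(r|(y,z)\bigr)=\frac{h(y)}{h(y)+h(z)}\cdot s(r|y).\label{eq:shuffle}
\end{align}
Writing the denominator as an integral separates the two factors.

\begin{definition}[Height distribution]
For a graded DAMG $G$, a game $u$ and $t\in[0,1]$, put
\begin{align}
 \chi^G_x(t)&:=\sum_{y\in\hat V}\mu(x,y)\,t^{h(y)},\qquad \rho(G):=\max_{0\le t\le1}\sum_{x\in\hat V}|\chi^G_x(t)|,\\
 D_{r,t}(u)&:=\sum_{y\in V}h(y)\,s(r|y)\,t^{h(y)-1}\,u'(y).
\end{align}
\end{definition}

We have $D_{r,1}=D_r$. By M\"obius inversion, the polynomials $\chi_x$ are characterized by
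\begin{align}
 \sum_{x\ge y}\chi_x(t)=t^{h(y)}\qquad\text{for all }y\in\hat V.\label{eq:chi}
\end{align}
In particular they sum to $1$. So $\rho(G)\ge1$, with equality exactly when all $\chi_x$ are non-negative on $[0,1]$. They are also multiplicative: $\chi^{G\times H}_{(x,z)}=\chi^G_x\cdot\chi^H_z$.

\begin{lemma}[Integral formula]\label{lem:integral}
Let $G,H$ be graded, $r$ a root of $G$ and $v$ a game on $G\times H$. Then
\begin{align}
 \Sh_r^{G\times H}(v)=\int_0^1\sum_{x}\chi^H_x(t)\cdot D_{r,t}\bigl(v(\cdot,x)\bigr)\,dt,
\end{align}
where $x$ runs over the nodes of $\hat H$.
\end{lemma}
\begin{proof}
By linearity we may take $v=\zeta_{(y,z)}$. If $y=\bot$, both sides vanish. Otherwise \eqref{eq:chi} shows that the integrand is $h(y)s(r|y)t^{h(y)+h(z)-1}$, whose integral is \eqref{eq:shuffle}.
\end{proof}

\begin{theorem}[Three regimes for graded DAMGs]\label{thm:graded}
Let $G$ be a graded DAMG.
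\begin{enumerate}
 \item \emph{Growth rate}: Both $\kappa(G^n)^{1/n}$ and $(1+\nu(G^n))^{1/n}$ converge to $\rho(G)$.
 \item \emph{Boundedness}: If $\rho(G)=1$, then $\nu(G^n)$ converges to a finite limit.
 \item \emph{Monotonicity}: We have $\nu(G^n)=0$ for all $n$ if and only if $\rho(G)=1$ and $D_{r,t}(u)\ge0$ for all roots $r$, all $t\in[0,1]$ and all monotone games $u$ on $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C$ be the maximum of $|D_{r,t}(u)|$ over all $r$, $t$ and $|u|\le1$. Lemma~\ref{lem:integral} with $H=G^{n-1}$ gives $\kappa(G^n)\le C\rho(G)^{n-1}$. As $\nu(G^n)$ is non-decreasing, this proves point 2.

For the lower bound, let $t_0$ attain the maximum that defines $\rho(G)$. Let $g(x)$ be the sign of $\chi_x(t_0)$, and put $Q:=\sum_xg(x)\chi_x$. On $B\times G^n$ consider the game $v(\epsilon,x):=\epsilon\prod_ig(x_i)$. By Lemma~\ref{lem:integral}, the root of $B$ receives $\int_0^1Q^n\,dt$. Lemma~\ref{lem:restrict} therefore gives
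\begin{align}
 \kappa(G^{n+1})\ge\int_0^1Q(t)^n\,dt.
\end{align}
Along even $n$, the $n$-th root of this integral tends to $\max_{[0,1]}|Q|=\rho(G)$. Since $\kappa(G^n)$ is non-decreasing, point 1 holds for $\kappa$. It follows for $\nu$ by Lemma~\ref{lem:monotonize}.

The conditions in point 3 are sufficient, because they make every term in Lemma~\ref{lem:integral} non-negative for monotone $v$. Conversely, let $\nu(G^n)=0$ for all $n$. Then $\rho(G)=1$ by point 1. Let $u$ be monotone, and assume after shifting and scaling that $0\le u\le1$. On $G\times B^n$, let $v(x,S)$ be $0$, $u(x)$ or $1$ according to whether $|S|<k$, $|S|=k$ or $|S|>k$. This game is monotone, and $D_{r,t}$ vanishes on constants. Lemmas~\ref{lem:restrict} and~\ref{lem:integral} give
\begin{align}
 0\le(n+1)\Sh_r(v)=\int_0^1(n+1)\binom nkt^k(1-t)^{n-k}\,D_{r,t}(u)\,dt.
\end{align}
For any $t_1\in[0,1]$, the beta density in this integral concentrates at $t_1$ as $n\to\infty$ and $k/n\to t_1$. Hence $D_{r,t_1}(u)\ge0$.
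\end{proof}

\section{Shapley values on powers of lattices}\label{sec:lattices}

For graded lattices, the analytic condition $\rho(L)=1$ describes a known class.

\begin{definition}[Antimatroid]\label{def:antimatroid}
An \emph{antimatroid} on a finite set $X$ is a family of \emph{feasible} subsets that contains $\emptyset$ and $X$, is closed under unions, and in which every non-empty feasible set has an element whose removal leaves it feasible. A lattice is \emph{join-distributive} if it is isomorphic to an antimatroid ordered by inclusion.
\end{definition}

\begin{lemma}[Recognizing antimatroids]\label{lem:antimatroid}
A lattice $L$ is join-distributive if and only if it is graded and $\rho(L)=1$.
\end{lemma}
\begin{proof}
Let $L$ be an antimatroid and let $x\subseteq y$ be feasible. Build $y$ from $\emptyset$ through feasible sets, one element at a time, and take unions with $x$. This shows that every covering relation adds one element. So $L$ is graded with $h(y)=|y|$. Keep each element of $X$ independently with probability $t$, and let $Z_t$ be the largest feasible subset of the kept elements. Then $\Pr(Z_t\supseteq y)=t^{|y|}$ for feasible $y$. By \eqref{eq:chi}, we get $\chi_x(t)=\Pr(Z_t=x)\ge0$.

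Conversely, let $L$ be graded with $\rho(L)=1$. For $x\ne\top$ we have $\chi_x(1)=\sum_y\mu(x,y)=0$. Since $\chi_x\ge0$ on $[0,1]$, the integer $m(x):=-\frac{d\chi_x}{dt}(1)$ is non-negative. By \eqref{eq:chi} we have $1-t^{h(y)}=\sum_{x\not\ge y}\chi_x(t)$. Differentiating at $t=1$ gives $h(y)=\sum_{x\not\ge y}m(x)$. So the sets
\begin{align}
 A(y):=\{(x,i)\mid x\not\ge y,\ 1\le i\le m(x)\}
\end{align}
satisfy $|A(y)|=h(y)$ and $A(y\vee z)=A(y)\cup A(z)$. If $A(y)\subseteq A(z)$, then $h(y\vee z)=h(z)$ and thus $y\le z$. Hence $A$ is an order isomorphism onto a union-closed family. Every $y\ne\bot$ covers an element of height $h(y)-1$, so this family is an antimatroid on $A(\top)$.
\end{proof}

We now turn to ungraded lattices, where \eqref{eq:shuffle} fails. In the harder case of the following proof, the idea is to replace a game by one that gives an outside player the same payoff but has much smaller values.

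\begin{proposition}[Ungraded lattices]\label{prp:ungraded}
If the lattice $L$ is not graded, there is $c_0>1$ with $\kappa(L^n)\ge c_0^n$ for all large $n$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:restrict}, we may assume that $\top$ is the only node reached from $\bot$ by paths of different lengths. By the same lemma, it suffices to prove exponential growth along an arithmetic progression of $n$. Put $\ell:=h(\top)$.

\emph{Step 1: Symbols.} Suppose that $y\in L^n$ has $j$ coordinates equal to $\top$ and that the heights of its other coordinates sum to $m$. We give $\zeta_y$ the \emph{symbol} $t^m\theta^j\in\R[t,\theta]$, and extend this linearly to all games on $L^n$. For games $g_1$ on $L^{n_1}$ and $g_2$ on $L^{n_2}$, the symbol of $(x_1,x_2)\mapsto g_1(x_1)g_2(x_2)$ is the product of the two symbols.

Let $\omega(u)$ be the sum of $u^i/i!$ over all paths from $\bot$ to $\top$ in $L$, where $i$ is the length of the path. Paths of lengths $i_1,\dots,i_n$ have $(i_1+\dots+i_n)!/(i_1!\cdots i_n!)$ shuffles, and $i!=\int_0^\infty e^{-u}u^i\,du$. So in $B\times L^n$ the share of the root of $B$ at the node $(1,y)$ is
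\begin{align}
 \frac{\pi(y)}{\pi\bigl((1,y)\bigr)}=\frac{\int_0^\infty e^{-u}u^{m}\omega(u)^j\,du}{\int_0^\infty e^{-u}u^{m+1}\omega(u)^j\,du}=:\Lambda(t^m\theta^j).\label{eq:Lambda}
\end{align}
Extend $\Lambda$ linearly to $\R[t,\theta]$. For $Q\in\R[t]$ we have $\Lambda(Q)=\int_0^1Q\,dt$. If $g$ has symbol $Q$, then the root of $B$ receives $\Lambda(Q)$ in the game $(\epsilon,x)\mapsto\epsilon g(x)$.

Let $\|Q\|_n\in[0,\infty]$ be the infimum of $\max|g|$ over all games $g$ on $L^n$ with symbol $Q$. By Lemma~\ref{lem:restrict},
\begin{align}
 |\Lambda(Q)|\le\kappa(L^{n+1})\cdot\|Q\|_n.\label{eq:duality}
\end{align}
The quantity $\|Q\|_n$ is subadditive in $Q$, non-increasing in $n$, and satisfies $\|Q_1Q_2\|_{n_1+n_2}\le\|Q_1\|_{n_1}\|Q_2\|_{n_2}$. If $Q_1,Q_2$ are the symbols of the indicators of two disjoint subsets of $L$, then
\begin{align}
 \|Q_1^iQ_2^j\|_{i+j}\le\binom{i+j}{i}^{-1}.\label{eq:disjoint}
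\end{align}
Indeed, the indicator of having $i$ coordinates in the first set and $j$ in the second has symbol $\binom{i+j}iQ_1^iQ_2^j$. Since $\top$ is not a root, the games $\zeta_r$ and $1-\zeta_r$ for a root $r$ show that \eqref{eq:disjoint} applies to $Q_1=t$, $Q_2=1-t$.

\emph{Step 2: Two coatoms.} Let $c$ and $d$ be coatoms of least and greatest height. Then $h(c)<h(d)=\ell-1$. Put $x:=c\wedge d$, and choose $b\le d$ covering $x$. Then $b\not\le c$, so $b\vee c=\top$. The set $\{d\}$ has indicator $\zeta_d-\zeta_\top$, and the set
\begin{align}
 A:=\{z\mid z\ge x,\ z\not\ge b,\ z\not\ge c\}\cup\{d\}
\end{align}
has indicator $\zeta_x-\zeta_b-\zeta_c+\zeta_d$. Their symbols are
\begin{align}
 \alpha:=t^{\ell-1}-\theta,\qquad\gamma:=t^{h(x)}-t^{h(x)+1}-t^{h(c)}+t^{h(d)}.
\end{align}
At $t=1$ the polynomial $\gamma$ vanishes and has derivative $h(d)-h(c)-1$. If this derivative is positive, then $1-\gamma>1$ just to the left of $1$. The product of $2k$ indicators of $L\setminus A$ shows that $\|(1-\gamma)^{2k}\|_{2k}\le1$. So \eqref{eq:duality} gives $\kappa(L^{2k+1})\ge\int_0^1(1-\gamma)^{2k}dt$, which grows exponentially.

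\emph{Step 3: The case $h(d)=h(c)+1$.} Now $\omega(u)$ is a constant multiple of $u^\ell(1+a/u)$ for some $a>0$, and
\begin{align}
 \gamma=(1-t)^2\sum_{i=h(x)}^{h(c)-1}t^i.
\end{align}
Let $M\ge1$ be an integer. Applying \eqref{eq:disjoint} to $t$ and $1-t$, and to the sets $\{d\}$ and $L\setminus A$, gives
\begin{align}
 \|t^M\|_M\le1,\qquad\|\gamma t^M\|_{M+\ell}\le\frac{2\ell}{M^2},\qquad\|\alpha(1-\gamma)^j\|_{j+1}\le\frac1{j+1}.
\end{align}
We insert these bounds into the identity
\begin{align}
 \alpha t^M=\alpha(1-\gamma)^{M^2}\cdot t^M+\sum_{j=0}^{M^2-1}\alpha(1-\gamma)^j\cdot\gamma t^M.
\end{align}
With $n_0:=M^2+M+\ell$, the result is
\begin{align}
 \|\alpha t^M\|_{n_0}\le\delta_M:=\frac{1+2\ell(1+2\log M)}{M^2}.
\end{align}
Fix $M$ so large that $T:=M+\ell$ satisfies $T\ge72(2+3a)^2$ and $100T\delta_M\le1/2$. By Lemma~\ref{lem:analytic}, for every large $k$ there is an integer $m\in[Mk,2Tk]$ with $|\Lambda(\alpha^kt^m)|\ge(100T)^{-k}$. On the other hand, writing $\alpha^kt^m=(\alpha t^M)^kt^{m-Mk}$ shows that $\|\alpha^kt^m\|_{(n_0+2T)k}\le\delta_M^k$. By \eqref{eq:duality}, we obtain $\kappa(L^{(n_0+2T)k+1})\ge2^k$.
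\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $L$ is not join-distributive. By Lemma~\ref{lem:antimatroid}, it is ungraded or has $\rho(L)>1$. In both cases $\kappa(L^n)$ grows exponentially, by Proposition~\ref{prp:ungraded} and Theorem~\ref{thm:graded}. Lemma~\ref{lem:monotonize} and \eqref{eq:trivial} now give point 3.

Suppose that $L$ is join-distributive. By Lemma~\ref{lem:antimatroid} and Theorem~\ref{thm:graded}, the non-decreasing sequence $\nu(L^n)$ has a finite limit. This limit is zero exactly when all $D_{r,t}$ are non-negative on monotone games. It remains to show that the case $t=1$ implies all others. Take $Z_t$ as in the proof of Lemma~\ref{lem:antimatroid}, and put $u_t(x):=\E\,u(x\wedge Z_t)$. If $u$ is monotone, so is $u_t$. The map $u\mapsto u_t$ sends $\zeta_y$ to $t^{h(y)}\zeta_y$, so
\begin{align}
 t\cdot D_{r,t}(u)=D_r(u_t).
\end{align}
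This settles all $t>0$, and $t=0$ follows by continuity.
\end{proof}

\begin{remark}[Deciding the regime]
The regime of $L$ can be found in time polynomial in $|L|$. By the proof of Lemma~\ref{lem:antimatroid}, a lattice is join-distributive exactly when it is graded and $m(x)\ge0$ for all $x\ne\top$. Minimizing $D_r$ over monotone $[0,1]$-valued games is a linear program.
\end{remark}

\section{Shapley values on distributive lattices}\label{sec:dist}

In $J(P)$ the roots are the minimal elements of $P$, and $h(I)=|I|$. The paths from $\emptyset$ to an ideal $I$ are its linear extensions. We abbreviate $\lambda_r(I):=|I|\cdot s(r|I)$, and write $\Rt(p)$ for the set of minimal elements $\le p$.

If $p,q$ are incomparable, then any $b\in\Rt(p)\cap\Rt(q)$ and $r\in\Rt(q)\setminus\Rt(p)$ complete them to a rooted $\mathsf N$. So a poset has no rooted $\mathsf N$ exactly when incomparable elements always have equal or disjoint root sets. This property passes to ideals.

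\begin{lemma}[Splitting]\label{lem:split}
Let $I$ be a connected poset with at least two minimal elements and no rooted $\mathsf N$. Then $I$ splits into non-empty sets $Q$ and $U$ such that every element of $Q$ lies below every element of $U$.
\end{lemma}
\begin{proof}
Any two root sets are nested or disjoint. Choose $\Rt(p_0)$ maximal under inclusion. Each $\Rt(p)$ is contained in $\Rt(p_0)$ or disjoint from it, and elements of these two types are never comparable. By connectedness, $\Rt(p_0)$ contains all minimal elements. Let $U:=\{p\mid\Rt(p)=\Rt(p_0)\}$ and $Q:=I\setminus U$. Then $Q$ contains the minimal elements. For $q\in Q$ and $p\in U$ we have $\emptyset\ne\Rt(q)\subsetneq\Rt(p)$, which forces $q<p$.
\end{proof}

The \emph{order polytope} $O(I)$ of a poset $I$ is the set of order-preserving maps $\xi:I\to[0,1]$. Its volume $\vol(I)$ is the number of linear extensions of $I$ divided by $|I|!$ \cite{Sta86}. For a set $S$, let $\beta_I(S)$ be the random variable $\max_{x\in S\cap I}\xi_x$, where $\xi$ is uniform in $O(I)$ and $\max\emptyset:=0$.

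\begin{lemma}[Removing a root]\label{lem:coupling}
Let $I$ be a poset with no rooted $\mathsf N$, let $r\in I$ be minimal, and let $S$ be an ideal of $I$ with $r\notin S$. Then there is a coupling with $\beta_{I-r}(S)\le\beta_I(S)$ almost surely. If $S$ meets the connected component of $r$, the inequality is strict with positive probability.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
$1\Rightarrow2$: This is Lemma~\ref{lem:restrict}.

$2\Rightarrow3$: Suppose that $P$ has a rooted $\mathsf N$. Choose a smallest ideal $Y$ that contains one, say $r,b,p,q$. Then $Y=\dn p\cup\dn q$, and $I:=Y-p$ is an ideal with no rooted $\mathsf N$. On $L\times B^n$ consider
\begin{align}
 v:=\zeta_{(I,[n])}+\zeta_{(\dn p,[n])}-\zeta_{(Y,[n])}.
\end{align}
This game is the maximum of its first two terms, so it is monotone. Since $r\notin\dn p$, equation \eqref{eq:shuffle} gives
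\begin{align}
 \Sh_r(v)=\frac{\lambda_r(I)}{|I|+n}-\frac{\lambda_r(Y)}{|I|+n+1}.
\end{align}
This is negative for large $n$ once we know that $\lambda_r(Y)>\lambda_r(I)$.

Put $S:=\dn p-p$. We have $\lambda_r(I)=\vol(I-r)/\vol(I)$, and likewise for $Y$. Integrating out the coordinate $\xi_p$ gives $\vol(Y)=\vol(I)\cdot\E[1-\beta_I(S)]$, and likewise for $Y-r$ and $I-r$. Hence
\begin{align}
 \frac{\lambda_r(Y)}{\lambda_r(I)}=\frac{\E[1-\beta_{I-r}(S)]}{\E[1-\beta_I(S)]}.
\end{align}
The element $b\in S$ is connected to $r$ through $q\in I$. By Lemma~\ref{lem:coupling} the ratio exceeds $1$, which contradicts point 2.

$3\Rightarrow4$: For a non-empty ideal $I$, the game $(\zeta_I)^\circ$ is the classical unanimity game of $I$. So by linearity, \eqref{eq:permission} is equivalent to
\begin{align}
 \lambda_r(I)=\sum_{p\in I}s(r|\dn p)\qquad\text{for all ideals }I.\label{eq:additive}
\end{align}
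We prove this by induction on $|I|$. If $r\notin I$, both sides vanish. If $I$ is disconnected, then by \eqref{eq:shuffle} neither side changes when we pass to the component of $r$. If $r$ is the only minimal element of $I$, both sides equal $|I|$. In the remaining case, split $I$ into $Q$ and $U$ by Lemma~\ref{lem:split}. Every linear extension of an ideal between $Q$ and $I$ lists $Q$ first, so all these ideals have the share $s(r|Q)$. They include $I$ and every $\dn p$ with $p\in U$. By the induction hypothesis for $Q$, the right side of \eqref{eq:additive} is $(|Q|+|U|)\,s(r|Q)=\lambda_r(I)$.

$4\Rightarrow1$: By \eqref{eq:additive},
\begin{align}
 D_r(v)=\sum_{p\in P}s(r|\dn p)\sum_{I\ni p}v'(I)=\sum_{p\in P}s(r|\dn p)\cdot\bigl(v(P)-v^\circ(P-p)\bigr).\label{eq:Dadditive}
\end{align}
This is non-negative for monotone $v$. The ideals of $P$ form an antimatroid, so Theorem~\ref{thm:main} applies.
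\end{proof}

\section{Examples and corner cases}\label{sec:examples}

\begin{example}[The ideals of $\mathsf N$]\label{ex:N}
On the middle lattice of Figure~\ref{fig:three}, the shares of $r$ at $r$, $rb$, $rbq$, $rbp$, $\top$ are $1,\frac12,\frac12,\frac13,\frac25$. Writing $[x,y]:=v(y)-v(x)$, one checks on unanimity games that
\begin{align}
 \Sh_r(v)&=\tfrac12[\bot,r]+\tfrac16[b,rb]+\tfrac13[bp,rbp]+\tfrac1{10}[rb,rbq]+\tfrac25[rbp,\top],\\
 \Sh_b(v)&=\tfrac12[\bot,b]+\tfrac13[b,bp]+\tfrac12[r,\top]+\tfrac1{15}[rb,rbp]+\tfrac1{10}[rbq,\top].
\end{align}
So this lattice has defect zero. By \eqref{eq:thirteen}, a product of two lattices of defect zero can have positive defect.
\end{example}

\begin{example}[Atomistic lattices]
Suppose that a root $r$ lies below $x\vee z$ but below neither $x$ nor $z$. Then the monotone game $\zeta_x+\zeta_z-\zeta_{x\vee z}$ pays it $-s(r|x\vee z)<0$. So if $\nu(L)=0$, a root below a join of roots must be one of them. It follows that a lattice in which every element is a join of roots has defect zero only if it is Boolean.

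For the diamond we have $\chi_\bot=(1-t)(1-2t)$, $\chi_r=t(1-t)$ for each root, and $\chi_\top=t^2$. This gives $\rho(M_3)=5/4$, attained at $t=3/4$. The reverse tree of \cite[Example 7.4]{FJ25} is an ungraded lattice, so it is also in the exponential regime.
\end{example}

\begin{example}[Antimatroids that are not distributive]
Take the antimatroid on $X=\{a,b,c,d,e,f\}$ with the following prerequisites. The roots are $a$ and $b$. Both $c$ and $d$ need $a$, the element $e$ needs $c$ or $d$, and $f$ needs $b$, $d$ and $e$. The only feasible sets containing $f$ are $X-c$ and $X$. They have $4$ and $24$ paths, of which $1$ and $5$ start with $b$. Therefore
\begin{align}
 |y|\cdot s(b|y)=\mathbf 1[b\in y]+\tfrac14\cdot\mathbf 1[f\in y]
\end{align}
for all feasible $y$. Subtracting this from $|y|$ shows that $|y|\,s(a|y)$ is also a non-negative combination of such indicators. The computation in \eqref{eq:Dadditive} places this lattice in the monotone regime, although its join-irreducibles $\{b\},\{a\},\{a,c\},X-c$ form a rooted $\mathsf N$.

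Now add an element $a'$ that needs $a$ and is needed by $c$ and $d$. The two path counts become $5$ and $29$, again with $1$ and $5$ starting at $b$. The monotone game $\zeta_{X-c}+\zeta_{\{a,a',c\}}-\zeta_X$ has $D_b=\frac65-\frac{35}{29}<0$, so the lattice has moved to the bounded regime. Outside the distributive case, the regime thus depends on the actual path counts.
\end{example}

\begin{example}[A monotone hierarchy that is not a lattice]
The poset game of \cite[Example 7.6]{FJ25} has roots $a,b$, both below $c$ and $d$. Add a top element. Then
\begin{align}
 \chi_\bot=(1-t)(1-t+t^2),\quad\chi_a=\chi_b=t(1-t)^2,\quad\chi_c=\chi_d=t^2(1-t),\quad\chi_\top=t^3,
\end{align}
so $\rho=1$. Up to a constant, every monotone game is a non-negative combination of indicators of upper sets. The only non-empty upper sets that do not give unanimity games are $\{c,d,\top\}$ and $V$. On their indicators, $D_{a,t}$ and $D_{b,t}$ take the values $2t-\frac32t^2\ge0$ and $1-2t+\frac32t^2>0$. By Theorem~\ref{thm:graded}, all powers of this DAMG have defect zero.
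\end{example}

\section{Conclusion}

Whether the Shapley values of \cite{FJ25} can be read as shares in a system with many components is decided by the hierarchy of a single component. Among lattices, antimatroids are exactly the hierarchies on which the charges stay bounded. Every other lattice produces exponentially large charges, even in supermodular games. Among distributive lattices, the value stays monotone exactly when it reduces to the classical Shapley value through \eqref{eq:permission}.

We have not determined the exact exponential rate for ungraded lattices. We also do not know whether the three regimes exhaust the possibilities for ungraded DAMGs that are not Hasse diagrams of lattices.

\begin{thebibliography}{ABBJ03}

\bibitem[ABBJ03]{ABBJ03} E.~Algaba, J.~M. Bilbao, R.~van den Brink and A.~Jim\'enez-Losada. Axiomatizations of the Shapley value for cooperative games on antimatroids. \emph{Math. Methods Oper. Res.}, 57:49--65, 2003.

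\bibitem[BD23]{BD23} J.~Baslingker and B.~Dan. Partial divisibility of random sets and powers of completely monotone functions. arXiv:2312.02766, 2023.

\bibitem[BG96]{BG96} R.~van den Brink and R.~P. Gilles. Axiomatizations of the conjunctive permission value for games with permission structures. \emph{Games Econom. Behav.}, 12:113--126, 1996.

\bibitem[BT05]{BT05} A.~Billot and J.-F. Thisse. How to share when context matters: the M\"obius value as a generalized solution for cooperative games. \emph{J. Math. Econom.}, 41:1007--1029, 2005.

\bibitem[CP22]{CP22} S.~H. Chan and I.~Pak. Multivariate correlation inequalities for $P$-partitions. arXiv:2212.11954, 2022.

\bibitem[DHP00]{DHP00} J.~Derks, H.~Haller and H.~Peters. The selectope for cooperative games. \emph{Internat. J. Game Theory}, 29:23--38, 2000.

\bibitem[DP93]{DP93} J.~Derks and H.~Peters. A Shapley value for games with restricted coalitions. \emph{Internat. J. Game Theory}, 21:351--360, 1993.

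\bibitem[Ede80]{Ede80} P.~H. Edelman. Meet-distributive lattices and the anti-exchange closure. \emph{Algebra Universalis}, 10:290--299, 1980.

\bibitem[FGJO16]{FGJO16} U.~Faigle, M.~Grabisch, A.~Jim\'enez-Losada and M.~Ord\'o\~nez. Games on concept lattices: Shapley value and core. \emph{Discrete Appl. Math.}, 198:29--47, 2016.

\bibitem[Fis84]{Fis84} P.~C. Fishburn. A correlational inequality for linear extensions of a poset. \emph{Order}, 1:127--137, 1984.

\bibitem[FJ25]{FJ25} P.~Forr\'e and A.~Jansma. M\"obius transforms and Shapley values for vector-valued functions on weighted directed acyclic multigraphs. arXiv:2510.05786, 2025.

\bibitem[FK92]{FK92} U.~Faigle and W.~Kern. The Shapley value for cooperative games under precedence constraints. \emph{Internat. J. Game Theory}, 21:249--266, 1992.

\bibitem[GL07]{GL07} M.~Grabisch and F.~Lange. Games on lattices, multichoice games and the Shapley value: a new approach. \emph{Math. Methods Oper. Res.}, 65:153--167, 2007.

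\bibitem[KVV22]{KVV22} T.~Kroupa, S.~Vannucci and T.~Votroubek. Values of games for information decomposition. arXiv:2207.05519, 2022.

\bibitem[Mat75]{Mat75} G.~Matheron. \emph{Random Sets and Integral Geometry}. Wiley, 1975.

\bibitem[Owe72]{Owe72} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18:64--79, 1972.

\bibitem[Ros18]{Ros18} G.~Rossi. Solutions of partition function-based TU games for cooperative communication networking. arXiv:1808.01563, 2018.

\bibitem[Sha53]{Sha53} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Sta86]{Sta86} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1:9--23, 1986.

\bibitem[Web88]{Web88} R.~J. Weber. Probabilistic values for games. In \emph{The Shapley Value}, pages 101--119. Cambridge University Press, 1988.

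\end{thebibliography}

\appendix

\section{The payoff of an outside player on ungraded lattices}

\begin{lemma}[Lower bound for $\Lambda$]\label{lem:analytic}
Let $\Lambda$ be given by \eqref{eq:Lambda} with $\omega(u)=u^\ell(1+a/u)$, where $a>0$. Put $\alpha:=t^{\ell-1}-\theta$ and $C:=2+3a$, and fix an integer $T\ge\max(\ell,72C^2)$. For every sufficiently large $k$ there is an integer $m$ with
\begin{align}
 (T-\ell)k\le m\le2Tk\qquad\text{and}\qquad|\Lambda(\alpha^kt^m)|\ge(100T)^{-k}.
\end{align}
\end{lemma}
\begin{proof}
\emph{A rational function.} For integers $N\ge j\ge0$ we have $\int_0^\infty e^{-u}u^N(1+a/u)^j\,du=N!\,W_j(N)$, where
\begin{align}
 W_j(N):=\sum_{i=0}^j\binom ji\frac{a^i}{N(N-1)\cdots(N-i+1)}.
\end{align}
Expanding $\alpha^k$ by the binomial theorem gives $\Lambda(\alpha^kt^m)=F\bigl(m+(\ell-1)k+1\bigr)$, with
\begin{align}
 F(z):=\sum_{j=0}^k(-1)^j\binom kj\frac{W_j(z+j-1)}{(z+j)\,W_j(z+j)}.\label{eq:F}
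\end{align}

\emph{A bound outside a disc.} Let $z$ be complex with $|z|\ge Ck$. Every linear factor in the denominators of $W_j(z+j)$ and $W_j(z+j-1)$ has the form $z+l$ with $0\le l\le k$. Its modulus is therefore at least $(1+3a)k$. So both sums differ from $1$ by at most $(1+\frac1{3k})^k-1<\frac12$. Hence $F$ has no pole in $|z|\ge Ck$ and satisfies $|F(z)|\le3\cdot2^k$ there. By Cauchy's estimate,
\begin{align}
 F(z)=\sum_{i\ge0}f_i\,z^{-i},\qquad|f_i|\le3\cdot2^k(Ck)^i.\label{eq:cauchy}
\end{align}

\emph{The leading term.} Let $\mathcal R$ be the ring of formal series $\sum_{i\ge0}g_i(j)z^{-i}$ in which $g_i$ is a polynomial in $j$ of degree at most $i$. Series with constant term $1$ are invertible in $\mathcal R$. The $i$-th term of $W_j(z+j)$ is
\begin{align}
 \binom ji a^iz^{-i}\prod_{l=0}^{i-1}\Bigl(1+\frac{j-l}z\Bigr)^{-1}\in\mathcal R.
\end{align}
It vanishes at the integers $0\le j<i$, so we may sum over all $i\ge0$. Thus $W_j(z+j)$ is represented by a single series in $\mathcal R$ with constant term $1$. Passing to $W_j(z+j-1)$ multiplies the $i$-th term by $(z+j)/(z+j-i)\in1+z^{-1}\mathcal R$. It follows that
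\begin{align}
 \frac{W_j(z+j-1)}{(z+j)\,W_j(z+j)}\in\frac1{z+j}+z^{-2}\mathcal R.
\end{align}
The alternating sum in \eqref{eq:F} annihilates polynomials in $j$ of degree less than $k$. Therefore, as $z\to\infty$,
\begin{align}
 F(z)=\frac{k!}{z(z+1)\cdots(z+k)}+O(z^{-k-2}).
\end{align}
So $f_i=0$ for $i\le k$, and $f_{k+1}=k!$.

\emph{Extrapolation.} The function $z^{2k+1}F(z)$ is thus a polynomial of degree $k$ with leading coefficient $k!$, plus the remainder $\sum_{i\ge2k+2}f_iz^{2k+1-i}$. By \eqref{eq:cauchy}, the remainder has modulus at most $3\cdot2^k(Ck)^{2k+1}$ for $z\ge2Ck$. Let $z_i:=T(k+i)$ for $0\le i\le k$, and let $\Phi:=\max_i|F(z_i)|$. Taking the $k$-th finite difference over these points gives
\begin{align}
 (k!)^2\,T^k\le2^k\Bigl((2Tk)^{2k+1}\Phi+3\cdot2^k(Ck)^{2k+1}\Bigr).
\end{align}
Since $k!\ge(k/3)^k$, this implies
\begin{align}
 1\le2Tk\,(72T)^k\,\Phi+3Ck\,(36C^2/T)^k.
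\end{align}
The last term tends to zero, so $\Phi\ge(100T)^{-k}$ for large $k$. Finally, each $z_i$ corresponds to the integer $m=z_i-(\ell-1)k-1$, which lies in the stated range.
\end{proof}

\section{A coupling on order polytopes}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We use induction on $|I|$ and omit $S$ from the notation. If $S=\emptyset$, both variables are zero.

Suppose that $I$ is disconnected. Let $I_0$ be the component of $r$ and $I_1:=I\setminus I_0$. Since $O(I)=O(I_0)\times O(I_1)$, we have
\begin{align}
 \beta_I=\max(\beta_{I_0},\beta_{I_1}),\qquad\beta_{I-r}=\max(\beta_{I_0-r},\beta_{I_1}),
\end{align}
with independent arguments in each maximum. Use the coupling for $I_0$ and $S\cap I_0$, together with one independent copy of $\beta_{I_1}$. This gives the inequality. Strictness is inherited from $I_0$, because $\Pr(\beta_{I_1}<\varepsilon)>0$ for every $\varepsilon>0$.

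Now suppose that $I$ is connected and $S\ne\emptyset$. Then $S$ contains a minimal element other than $r$, so Lemma~\ref{lem:split} splits $I$ into $Q$ and $U$. All elements of $U$ lie above $r$, and hence $S\subseteq Q$. Let $\tau:=\min_{x\in U}\xi_x$. Given the coordinates in $U$, the vector $\xi|_Q$ is uniform in $\tau\cdot O(Q)$. The same reasoning applies to $I-r$, so in distribution
\begin{align}
 \beta_I=\tau\cdot\beta_Q,\qquad\beta_{I-r}=\tilde\tau\cdot\beta_{Q-r},
\end{align}
with independent factors. The part of $O(U)$ on which all coordinates are at least $u$ has volume $(1-u)^{|U|}\vol(U)$. Hence the densities of $\tau$ and $\tilde\tau$ are proportional to $u^{|Q|}(1-u)^{|U|-1}$ and $u^{|Q|-1}(1-u)^{|U|-1}$. Their ratio is strictly increasing, so the quantile coupling satisfies $\tilde\tau<\tau$ almost surely. Combine it with an independent coupling $\beta_{Q-r}\le\beta_Q$ from the induction hypothesis. Since $S\neq\emptyset$, we have $\beta_Q>0$ almost surely, and therefore $\beta_{I-r}<\beta_I$ almost surely.
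\end{proof}

\end{document}
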